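# Latent Gaussian Bandits: Square-Root Regret against the Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Demand levels, user interests and channel gains are routinely modeled as hidden linear systems driven by Gaussian noise. When such a system generates the rewards of a bandit, each action is also a measurement, and the optimal policy must plan which measurements to take. To our knowledge, no sublinear regret bound against that policy is available when the dynamics are unknown. We show that it can be learned at the square-root rate of a memoryless bandit. Our algorithm, LG-UCB, has regret $\widetilde{\mathcal O}(n^3k^{5/2}\sqrt T)$, where $T$ is the horizon, $n$ is the number of arms or the dimension of the actions, and $k$ is the effective memory. Logarithms and powers of a conditioning constant are suppressed. The arms may be correlated and the actions may move the hidden state. The bound does not depend on the dimension of that state, and the algorithm runs in polynomial time given a planner for known models. For independent arms we obtain $\widetilde{\mathcal O}(k^2\sqrt{nT})$, which is optimal in $n$ and $T$. We also prove that a polynomial dependence on $k$ is necessary.

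## 1 INTRODUCTION

Many decisions are taken in an environment that drifts and is seen only through the rewards collected. A recommender, for instance, learns about a user's current interest in a topic only by showing an item on that topic. The standard description of such drift is a linear Gaussian time series. Even if its law is known, the best behavior is in general neither constant nor myopic, because observing one arm improves later forecasts of that arm and possibly of others.

Can this behavior be learned when the law is unknown? Ortner et al. (2012) gave a positive answer for finite Markov arms whose state is revealed by a pull. They asked about more general time series, and noted that their representation already fails for memory two. For linear Gaussian dynamics, later work has used two other benchmarks. One is an oracle that sees the hidden state, against which regret is in general linear. The other is a fixed action or action sequence, which can earn linearly less than the optimal policy. The difficulty with the optimal policy is that forecasts depend nonlinearly on the parameters and on the whole pattern of past actions, and this pattern is itself selected by the noise.

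**Original Contribution** We answer the question for all stable, non-degenerate linear Gaussian dynamics. By writing policies as functions of the innovations, we show that the optimal value is convex in the unknown means and covariances, up to a second-order error (Section 2). This leads to an optimistic algorithm that calls a planner on polynomially many models (Section 3). We prove that its regret against the optimal policy is $\widetilde{\mathcal O}(n^3k^{5/2}\sqrt T)$, with no observability, gap or structural assumption on that policy (Section 4). Last, we obtain the optimal dependence on the number of arms when they are independent, and a lower bound in terms of the memory (Section 5). All proofs are in Appendix A.

## 2 PROBLEM FORMULATION

We first describe the interaction and a finite parametrization of it (Section 2.1). We then study the optimal policy of a known model (Section 2.2).

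### 2.1 Setting

In round $t$ the learner picks $a_t$ from a compact set $\mathcal A\subset\mathbb R^n$ and observes only the reward

$$x_t=\Big\langle a_t,\; m+\sum_{j\ge1}G_ja_{t-j}+z_t\Big\rangle+\xi_t. \tag{1}$$

Here $(z_t)$ is a centered stationary Gaussian process with autocovariances $C_j=\mathbb E[z_tz_{t-j}^\top]$. The $\xi_t$ are i.i.d. $\mathcal N(0,v)$ with $v\ge0$, independent of $(z_t)$. For $t\le0$, $a_t$ is a known default action $a_0$. The quantities $m,G_j,C_j,v$ are unknown. Taking $\mathcal A=\{e_1,\dots,e_n\}$ and $G_j=0$ gives a restless bandit with $n$ possibly correlated arms.

For a fixed action sequence the rewards form a Gaussian vector. We denote its mean by $b$ and its covariance by $\Sigma$. Unsubscripted norms are Euclidean or spectral, and $\|M\|_{\mathcal A}=\max_{a,a'\in\mathcal A}|a^\top Ma'|$.

**Assumptions** The learner knows the horizon $T$, a number $\kappa\ge2$ and an integer $k\ge1$ with the following properties.

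**Assumption 1.**

a. (Conditioning) $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ for every action sequence.

b. (Boundedness) $\max_{a\in\mathcal A}|\langle a,m\rangle|+\sum_{j\ge1}\|G_j\|_{\mathcal A}\le\kappa$.

c. (Memory) $\sum_{j>k}(\|G_j\|_{\mathcal A}+\|C_j\|_{\mathcal A})\le(\kappa T)^{-5}$.

The main example is a hidden linear system

$$u_{t+1}=Au_t+Ba_t+\eta_t,\qquad x_t=\langle a_t,m+Hu_t\rangle+\xi_t,$$

with i.i.d. centered Gaussian $\eta_t$, started in its steady state under $a_0$. Suppose that $\|A^j\|\le c\Gamma^j$ with $\Gamma<1$, that $v\in[1/c,c]$, and that the actions, $m$, $B$, $H$ and $\operatorname{Cov}(\eta_t)$ have norm at most $c$. Then $G_j=HA^{j-1}B$ and $z_t=\sum_{j\ge1}HA^{j-1}\eta_{t-j}$. Assumption 1 holds with $\kappa=\operatorname{poly}(c,1/(1-\Gamma))$ and $k=\mathcal O(\log(\kappa T)/(1-\Gamma))$, whatever the dimension of $u_t$.

A second example has independent autoregressive arms of order $p$, whose coefficients have absolute sum at most $\Gamma<1$. If the driving variances lie in $[1/c,c]$, the spectral densities lie in $[1/(4c),c/(1-\Gamma)^2]$. With bounded means, Assumption 1 therefore holds even for $v=0$, and the Yule–Walker equations give $k=\mathcal O(p\log(p\kappa T)/(1-\Gamma))$.

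**Policies and Regret** A policy $\pi$ chooses $a_t$ from past actions, past rewards and independent randomness. Its value and regret are

$$J_T(\pi)=\mathbb E\sum_{t=1}^Tx_t,\qquad R(\pi,T)=\sup_{\pi'}J_T(\pi')-J_T(\pi).$$

The competitor thus knows the model and has the same kind of feedback as the learner.

Let $\Lambda=\kappa\log(3nkT)$. We write $X\lesssim Y$, or $X\le\widetilde{\mathcal O}(Y)$, when $X\le\Lambda^cY$ for an absolute constant $c$.

**Parameters** For every $p$-dimensional space of continuous functions on $\mathcal A$, there is a finitely supported probability measure under which $\max f^2\le p\,\mathbb Ef^2$ for all $f$ in the space (Kiefer and Wolfowitz, 1960). Let $\nu$ be the average of two such measures, one for the affine functions and one for the functions $a^\top Ca+v$. Let $\bar a$ be its mean. For $n$ arms, $\nu$ is uniform.

A parameter is a tuple $\theta=(f_0,\dots,f_k,c_0,\dots,c_k)$ of functions of the forms

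$$f_0(a)=\langle a,m'\rangle,\qquad f_j(a,a')=a^\top G_j'(a'-\bar a),$$

$$c_0(a)=a^\top C_0'a+v',\qquad c_j(a,a')=a^\top C_j'a'\qquad(1\le j\le k),$$

with arbitrary coefficients. These tuples form a linear space $\Theta$ of dimension at most $D:=5kn^2$. We make $\Theta$ Euclidean by adding the squared $L^2(\nu)$ or $L^2(\nu\otimes\nu)$ norms of the components, and we fix an orthonormal basis of each factor.

Given an action sequence, $\theta$ determines a vector and a symmetric matrix, both linear in $\theta$:

$$b_t(\theta)=f_0(a_t)+\sum_{j=1}^kf_j(a_t,a_{t-j}),$$

$$\Sigma_{tt}(\theta)=c_0(a_t),\qquad\Sigma_{t,t-j}(\theta)=c_j(a_t,a_{t-j})\quad(1\le j\le k).$$

Entries at lags above $k$ are zero. Let $\|\theta\|_*$ be the supremum of $\max\{\|b(\theta)\|_\infty,\|\Sigma(\theta)\|\}$ over all finite action sequences. By the choice of $\nu$, applied to each argument in turn, the sup norm of a component is at most $4n$ times its $L^2$ norm. Bounding $\|\Sigma(\theta)\|$ by absolute row sums and using Cauchy–Schwarz gives

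$$\|\theta\|_*\le8\sqrt D\,\|\theta\|. \tag{2}$$

Call $\theta$ *admissible* if $\Sigma(\theta)$ is positive definite for every action sequence. Such a parameter defines an environment. Given the history and $a_t$, the reward is drawn from $\mathcal N(\mu_t(\theta),\sigma_t(\theta)^2)$, the conditional law of coordinate $t$ of $\mathcal N(b(\theta),\Sigma(\theta))$ given the earlier coordinates. We write $J_h(\pi,\theta)$ for the value over $h$ rounds in this environment, and $J_h^*(\theta)$ for its supremum over policies.

Let $\theta^*$ be the parameter obtained from (1) by deleting all lags above $k$. In particular, its vector $m'$ is $m+\sum_{j\le k}G_j\bar a$.

**Lemma 1 (Truncation).** *The parameter $\theta^*$ is admissible, and $|J_T(\pi)-J_T(\pi,\theta^*)|\le10$ for every policy $\pi$.*

For upper bounds we may therefore take the environment to be $\theta^*$. We also replace $\kappa$ by $3\kappa$, so that

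$$\kappa^{-1}I\preceq\Sigma(\theta^*)\preceq\kappa I,\qquad\sum_{j=0}^k\|f_j^*\|_\infty\le\kappa. \tag{3}$$

### 2.2 Optimal Policy

Fix an admissible $\theta$ and a horizon $h$. The *innovations* are $\epsilon_t(\theta)=(x_t-\mu_t(\theta))/\sigma_t(\theta)$. If $L(\theta)$ is the lower Cholesky factor of $\Sigma(\theta)$, then $x=b(\theta)+L(\theta)\epsilon(\theta)$. The total effect of innovation $t$ on the rewards is the column sum

$$S_t(\theta)=\sum_{s=t}^hL_{st}(\theta),$$

which depends on the actions.

**Theorem 2 (Optimal Policy).** *Let $\epsilon_1,\dots,\epsilon_h$ be i.i.d. standard normal. Then*

$$J_h^*(\theta)=\max_\alpha\ \mathbb E\sum_{t=1}^h\big(b_t(\theta)+S_t(\theta)\epsilon_t\big), \tag{4}$$

*where $\alpha$ ranges over the rules $a_t=\alpha_t(\epsilon_1,\dots,\epsilon_{t-1})$. Let $Q_h(a_{1:h},\epsilon_{1:h})$ be the sum inside the expectation, and set $Q_{t-1}=\max_{a_t}\mathbb E_{\epsilon_t}Q_t$. Then $Q_0=J_h^*(\theta)$, and choosing a maximizer at each step is optimal.*

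In (4), the joint law of the actions and innovations does not involve $\theta$. The parameter enters only through the coefficients, which are smooth uniformly over action sequences. To state this, let

$$\mathcal B=\{\theta\in\Theta:\|\theta-\theta^*\|_*\le\kappa^{-3}/32\}.$$

**Lemma 3 (Smoothness).** *Every $\theta\in\mathcal B$ is admissible, with $\sigma_t(\theta)^2\in[1/(2\kappa),2\kappa]$. Fix any actions and rewards, and put $\omega_t=1+\max_{s<t}|\epsilon_s(\theta^*)|$, with $\omega_1=1$. Let $F$ be one of $\mu_t/\omega_t$, $\sigma_t$ and $S_t$. For $\theta,\theta'\in\mathcal B$ and $\Delta\in\Theta$,*

$$|F(\theta)|\lesssim\sqrt k,\qquad|\langle\nabla F(\theta),\Delta\rangle|\lesssim\sqrt k\,\|\Delta\|_*,$$

$$|F(\theta')-F(\theta)-\langle\nabla F(\theta),\theta'-\theta\rangle|\lesssim\sqrt k\,\|\theta'-\theta\|_*^2.$$

The optimal value is thus a maximum of almost affine functions.

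**Lemma 4 (Near-Convexity).** *If $\theta^*$ lies in the convex hull of $\theta_1,\dots,\theta_p\in\mathcal B$, then*

$$J_h^*(\theta^*)-\max_iJ_h^*(\theta_i)\lesssim h\sqrt k\,\max_i\|\theta_i-\theta^*\|_*^2.$$

This requires no continuity of the optimal policy in $\theta$. It shows that an almost optimistic model can be found among the vertices of any small polytope containing the truth.

## 3 LATENT GAUSSIAN UPPER CONFIDENCE BOUND

We now describe LG-UCB (Algorithm 1). A pilot phase produces a rough estimate $\theta_0$. The forecasts $\mu_t$ and $\sigma_t$ are then linearized around $\theta_0$, and the remaining error is learned by ridge regression while playing optimistically. The algorithm uses a *planner*, which returns $J_h^*(\theta)$ and the policy of Theorem 2 for a given admissible $\theta$.

A *pilot trial* draws $N+2k$ actions i.i.d. from $\nu$ and plays this sequence twice. The first $k$ rewards of each copy are discarded. Let $x_t,x_t'$ be the rewards in the two copies, and let $\bar x_t=(x_t-x_t')/\sqrt2$. For a basis function $\chi$ of the factor $f_j$ or $c_j$, put $\chi_t=\chi(a_t,a_{t-j})$, or $\chi_t=\chi(a_t)$ if $j=0$. The corresponding coordinate is estimated by

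$$\frac1N\sum_tx_t\chi_t\quad\text{for }f_j,\qquad\frac1N\sum_t\bar x_t\bar x_{t-j}\chi_t\quad\text{for }c_j,$$

where $t$ runs over the last $N$ rounds of the sequence.

---

**Algorithm 1: LG-UCB**

**Input:** $N=\lceil kD^{3/2}\sqrt T\rceil$, $h=\lceil\sqrt T\rceil$, and $\beta=\Lambda^{c_0}\sqrt D$, with $c_0$ as in Lemma 6.

1. Run $\lceil8\log(DT)\rceil$ pilot trials. Let $\theta_0$ be a coordinatewise median of their estimates.
2. Set $V\leftarrow NI$ and $g\leftarrow0$. Repeat steps 3–7 until round $T$.
3. Set $\widehat\theta\leftarrow\theta_0+V^{-1}g$.
4. Call the planner on the candidates $\widehat\theta\pm\sqrt D\,\beta V^{-1/2}e_i$ for $i\le\dim\Theta$. Let $\widetilde\theta$ have the largest value.
5. Play $a_0$ for $k$ rounds and discard the rewards.
6. Run the optimal policy of $\widetilde\theta$ for $h$ rounds, starting from an empty history. These rounds form an *episode*.
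7. For each round $t$ of the episode, using only the history of that episode, compute
$$\phi_t=\nabla\mu_t(\theta_0),\qquad y_t=x_t-\mu_t(\theta_0),$$
$$\psi_t=\nabla\sigma_t(\theta_0),\qquad y_t'=\sqrt{\pi/2}\,|y_t|-\sigma_t(\theta_0).$$
Add $\phi_t\phi_t^\top+\psi_t\psi_t^\top$ to $V$, and add $\phi_ty_t+\psi_ty_t'$ to $g$.

---

On inadmissible parameters, the planner and the forecasts may return arbitrary outputs. The analysis assigns this case to a failure event. There are at most $2D\lceil\sqrt T\rceil$ planner calls. Given $\nu$, everything else takes $\operatorname{poly}(n,k,T)$ arithmetic operations.

## 4 REGRET ANALYSIS

The analysis has three parts. We establish the accuracy of the two estimators (Section 4.1), reduce the regret to one-step forecast errors (Section 4.2), and sum those errors (Section 4.3).

### 4.1 Concentration of the Estimates

**Lemma 5 (Pilot Accuracy).** *With probability at least $1-1/T$, every coordinate of $\theta_0-\theta^*$ has absolute value at most $13\kappa/\sqrt N$. In particular,*

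$$\|\theta_0-\theta^*\|\le13\kappa\sqrt{D/N}. \tag{5}$$

Empirical covariances are biased once actions depend on past rewards. The regression in step 7 avoids this bias, since its features are determined before the reward is drawn.

**Lemma 6 (Confidence Ellipsoid).** *There is an absolute constant $c_0$ with the following property. Condition on a pilot phase for which (5) holds and $\theta_0\in\mathcal B$. Whatever policies are selected from the retained data, with probability at least $1-3/T$,*

$$\|\widehat\theta-\theta^*\|_V\le\Lambda^{c_0}\sqrt D$$

*at the start of every episode. Here $\|\Delta\|_V^2=\Delta^\top V\Delta$.*

### 4.2 Regret Decomposition

The learner resets its forecasts in every episode, whereas the competitor keeps its entire history. The advantage this gives the competitor does not grow with the length of the episode.

**Lemma 7 (Cost of a Restart).** *Under any policy, the expected reward in any $h$ consecutive rounds is at most $J_h^*(\theta^*)+\widetilde{\mathcal O}(k^{3/2})$.*

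Within an episode, a forecast error may change every later action. Its effect on the value is nevertheless controlled by the column sums $S_t$.

**Lemma 8 (From Forecast Errors to Value).** *Let $\widetilde\theta\in\mathcal B$, and let $\widetilde\pi$ be its policy from Theorem 2. Put*

$$\rho_t=|\mu_t(\widetilde\theta)-\mu_t(\theta^*)|+|\sigma_t(\widetilde\theta)-\sigma_t(\theta^*)|.$$

*With the expectation taken under $\widetilde\pi$ in the environment $\theta^*$,*

$$J_h^*(\widetilde\theta)-J_h(\widetilde\pi,\theta^*)\lesssim\sqrt k\ \mathbb E\sum_{t=1}^h\rho_t.$$

Only errors along the learner's own trajectory appear, and these are the errors that the regression measures.

### 4.3 Regret Bound

**Theorem 9 (Regret of LG-UCB).** *Under Assumption 1,*

$$R(\text{LG-UCB},T)\le\widetilde{\mathcal O}\big(n^3k^{5/2}\sqrt T\big).$$

The model contains Gaussian bandits without memory, so the exponent $1/2$ is optimal. For a stable hidden linear system, the bound is $n^3\sqrt T$ times a polynomial in $c$, $1/(1-\Gamma)$ and $\log(nT)$. If $c$ and $\Gamma$ are unknown, one can take $\kappa=\log T$ and $k=\lceil\log^2T\rceil$. Every fixed such system then satisfies Assumption 1 for all large $T$, and the regret is $\sqrt T\operatorname{polylog}T$.

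**Remark 1 (Comparison with Explore-then-Commit).** Suppress all factors other than $N$ and $T$. A pilot of length $N$ leaves an error of order $N^{-1/2}$. Committing to its estimate leads to the trade-off $N+T/\sqrt N$, and hence to $T^{2/3}$. In LG-UCB, the first-order part of this error is learned during play. The remaining part has order $1/N$, so the trade-off becomes $N+T/N$.

## 5 INDEPENDENT ARMS AND LOWER BOUNDS

We now examine the dependence on the number of arms and on the memory.

**Theorem 10 (Independent Arms).** *Suppose that $\mathcal A=\{e_1,\dots,e_n\}$, that all $G_j$ vanish, and that the coordinate processes of $(z_t)$ are independent. Under Assumption 1, a variant of LG-UCB has regret $\widetilde{\mathcal O}(k^2\sqrt{nT})$.*

For $T\ge n\ge2$, i.i.d. Gaussian arms already force regret $\Omega(\sqrt{nT})$ (Lattimore and Szepesvári, 2020, Theorem 15.2). Restless autoregressive arms of fixed order and conditioning therefore have the same minimax rate as i.i.d. arms, up to logarithms. The variant maximizes $J_h^*$ over a product of confidence sets, and we do not claim that polynomially many planner calls suffice for it.

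**Theorem 11 (Dependence on the Memory).** *Let $\mathcal A=\{-1,1\}$ and $T\ge2k^2$. For every learner there is an instance satisfying Assumption 1 with $\kappa=2$ on which its regret is at least $\sqrt{kT}/100$.*

In these instances every fixed action sequence has value zero, so the whole optimal value comes from reacting to observations.

## 6 RELATED WORKS

We compare with restless bandits and with bandits driven by linear systems, and then record the origins of the tools we use.

**Restless Bandits** Ortner et al. (2012) prove square-root regret against the optimal policy for finite Markov arms. Jung et al. (2019) and Wang et al. (2020) study posterior sampling and computationally lighter methods, and Barak et al. (2026) learn the myopic policy. The finite-state representation of Ortner et al. relies on a pull revealing the state of the arm, which fails in (1). For a finite hidden Markov state, Zhou et al. (2021) obtain the exponent $2/3$ under identifiability conditions. Grünewälder and Khaleghi (2019) and Khaleghi (2024) allow general stationary processes, but use relaxations whose distance from the optimal value can be linear in $T$.

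**Bandits with Linear Dynamics** Brownian and autoregressive arms are studied by Slivkins and Upfal (2008) and Chen et al. (2023). The restless models closest to ours are those of Gornet and Sinopoli (2024) and Trella et al. (2024). These works compare with an oracle that knows the current state, against which linear regret is in general unavoidable at a fixed noise level. In Mussi et al. (2023), actions drive a hidden state, but a constant action is optimal in the long run. Choi et al. (2025) consider rewards bilinear in the action and a controlled hidden state, and obtain the exponent $2/3$ against the best action sequence. For Gaussian noise and a steady-state start, Theorem 9 gives the exponent $1/2$ against the stronger closed-loop benchmark. In adaptive LQG control (e.g., Lale et al., 2020), the observation map is fixed, so actions do not choose what is measured.

**Techniques** Innovation representations are classical (Kailath, 1968), as is the decay of inverses of band matrices (Demko et al., 1984). Linearizing at a preliminary estimate is the principle of one-step estimation. Jun et al. (2019) use a related two-stage scheme for low-rank bandits. Replacing a confidence ellipsoid by a cross-polytope is due to Dani et al. (2008). Lemma 8 is a simulation lemma for Lipschitz value functions, as in Osband and Van Roy (2014). Summing an impulse response to turn one-step errors into policy regret is used by Bacchiocchi et al. (2024) for fully observed, action-dependent autoregressions.

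## 7 CONCLUSIONS

We showed that the optimal closed-loop policy of a bandit with unknown, stable, non-degenerate linear Gaussian dynamics can be learned with square-root regret. For independent arms, the dependence on their number is also optimal. The powers of $k$ and $\kappa$, and of $n$ for correlated arms, are not matched by our lower bounds. We reduce learning to planning and do not give an efficient planner. Our argument also uses Gaussianity in an essential way, and extending it to other noise distributions remains open.

## A OMITTED PROOFS

### Proof of Lemma 1

Here $\kappa$ is the original constant of Assumption 1. Condition on the internal randomness of the policy, so that $a_t$ is a function of $x_{1:t-1}$. By induction on $t$, the conditional law of $(z_s,\xi_s)_{s\le T}$ given $x_{1:t}$ is the Gaussian law obtained by treating the realized actions as fixed. Multiplying conditional densities shows that $x=x_{1:T}$ has density

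$$p(x)=\mathcal N(x;b,\Sigma), \tag{6}$$

where $b$ and $\Sigma$ are evaluated at the actions taken along $x$. By definition, the same formula holds for every admissible parameter. In either case $x-b=L\epsilon$ with $\epsilon$ standard normal, so $\mathbb E\|x-b\|^2\le T\sup\|\Sigma\|$.

Use primes for the truncated model, and let $\delta=(\kappa T)^{-5}$. Assumption 1.c gives $\|b-b'\|_\infty\le\delta$ and $\|\Sigma-\Sigma'\|\le2\delta$. Hence $(2\kappa)^{-1}I\preceq\Sigma'\preceq2\kappa I$, which proves admissibility. Also $\|\Sigma'^{-1}-\Sigma^{-1}\|\le4\kappa^2\delta$. Therefore

$$\log\frac{p(x)}{p'(x)}\le T\kappa\delta+2\kappa^2\delta\|x-b\|^2+2\kappa\delta\sqrt T\,\|x-b\|+\kappa T\delta^2,$$

and $\mathrm{KL}(p\|p')\le6\kappa^3T\delta$. The total reward has second moment at most $4\kappa^2T^2$ under both laws. Cauchy–Schwarz and the inequality $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$ bound the difference of its expectations by $4\kappa T\sqrt{6\kappa^3T\delta}\le10$. ∎

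### Proof of Theorem 2

It suffices to consider deterministic policies. For given actions, $x_{1:t}$ and $\epsilon_{1:t}(\theta)$ determine each other. Policies therefore correspond recursively to rules $\alpha$. Under any policy the innovations are i.i.d. standard normal, and summing the coordinates of $x=b+L\epsilon$ gives the objective in (4).

The function $Q_h$ is continuous and grows at most linearly in $\epsilon$, uniformly on the compact set $\mathcal A^h$. Gaussian integration and maximization over $\mathcal A$ preserve these properties. Measurable maximizers thus exist, and backward induction proves their optimality. ∎

### Three auxiliary facts

*Formulas for the forecasts.* Let $\Sigma^{(t)}$ be the leading $t\times t$ block of $\Sigma$. Let $w=w^{(t)}=(\Sigma^{(t)})^{-1}e_t$, padded with zeros when necessary. Gaussian conditioning and the identity $L=\Sigma L^{-\top}$ give

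$$\sigma_t=w_t^{-1/2},\qquad\mu_t=b_t-\frac1{w_t}\sum_{s<t}w_s(x_s-b_s),\qquad Le_t=\sigma_t\Sigma w. \tag{7}$$

Since $\Sigma$ has bandwidth $k$, the column $Le_t$ is supported on rows $t,\dots,t+k$.

*Rewards in an interval.* In the environment $\theta^*$ we have $\|L\|\le\sqrt\kappa$. The rewards in an interval $\mathcal I$ involve at most $|\mathcal I|+k$ innovations. Thus, under any policy,

$$\mathbb E\sum_{t\in\mathcal I}|x_t|\le\kappa|\mathcal I|+\sqrt{\kappa|\mathcal I|(|\mathcal I|+k)}\le2\kappa(|\mathcal I|+k). \tag{8}$$

*Episodes start afresh.* The actions of LG-UCB do not depend on discarded rewards, so these can be integrated out of (6). Retained rounds from different episodes or pilot copies are more than $k$ apart. The remaining covariance is therefore block diagonal, and the density factorizes. Step 5 also restores the convention $a_t=a_0$ before each episode. Hence, given all earlier retained data, an episode is a new $h$-round run of $\theta^*$. In particular, the innovations of $\theta^*$ computed within the episodes are i.i.d. standard normal.

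### Proof of Lemma 3

Put $r=\kappa^{-3}/4$ and $q=1-1/(2\kappa^2)$. Allow $\theta$ to have complex coordinates, with $\|\theta-\theta^*\|_*\le r$, and define the forecasts by (7). We first bound them on this complex ball.

By (3), $\|I-\Sigma^{(t)}/\kappa\|\le q$. Thus $\|(\Sigma^{(t)})^{-1}\|\le2\kappa$, and

$$w=\frac1\kappa\sum_{i\ge0}(I-\Sigma^{(t)}/\kappa)^ie_t. \tag{9}$$

The vector $(I-\Sigma^{(t)}/\kappa)^ie_t$ has norm at most $q^i$ and is supported on $t-ik,\dots,t$. The resolvent identity gives

$$|w_t(\theta)-w_t(\theta^*)|\le2\kappa^2r=\frac1{2\kappa}.$$

Since $w_t(\theta^*)\ge1/\kappa$, we get $\operatorname{Re}w_t\ge1/(2\kappa)$. With the principal square root, all quantities in (7) are holomorphic, and $|\sigma_t|^2\in[1/(2\kappa),2\kappa]$. For real $\theta$ we have $\Sigma(\theta)\succeq(\kappa^{-1}-r)I$, which proves admissibility.

The vector $\sigma_t\Sigma w$ has norm $\lesssim1$ and at most $k+1$ nonzero entries. Hence $|S_t|\lesssim\sqrt k$.

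To bound $\mu_t$, write

$$x-b(\theta)=L(\theta^*)\epsilon(\theta^*)+b(\theta^*)-b(\theta).$$

Its restriction to rounds $t-ik,\dots,t-1$ involves at most $(i+1)k$ innovations, and so has norm at most $\omega_t\sqrt{\kappa(i+1)k}$. By (7) and (9),

$$|\mu_t|\le\kappa+r+2\omega_t\sum_{i\ge0}q^i\sqrt{\kappa(i+1)k}\lesssim\omega_t\sqrt k.$$

Each $F$ in the statement is therefore bounded on the complex ball by some $F_{\max}\lesssim\sqrt k$. For $\theta\in\mathcal B$, the map $\zeta\mapsto F(\theta+\zeta\Delta)$ is holomorphic on the disc of radius $\varrho=r/(2\|\Delta\|_*)$. It is constant if $\|\Delta\|_*=0$. By Cauchy's estimate, its $i$-th Taylor coefficient has modulus at most $F_{\max}\varrho^{-i}$. This gives the gradient bound. For $\Delta=\theta'-\theta$ we have $\varrho\ge2$, so at $\zeta=1$ the terms of order two and higher sum to at most $2F_{\max}\varrho^{-2}$. ∎

### Proof of Lemma 4

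Write $\theta^*=\sum_i\lambda_i\theta_i$ as a convex combination. For every action sequence, $\sum_i\lambda_ib_t(\theta_i)=b_t(\theta^*)$. Expand $S_t$ at $\theta^*$ using Lemma 3. The linear terms cancel, leaving

$$\Big|S_t(\theta^*)-\sum_i\lambda_iS_t(\theta_i)\Big|\lesssim\sqrt k\,\max_i\|\theta_i-\theta^*\|_*^2.$$

Insert the rule that is optimal for $\theta^*$ into (4) for each $\theta_i$. Averaging with the weights $\lambda_i$ and using $\mathbb E|\epsilon_t|\le1$ proves the claim. ∎

### Proof of Lemma 5

Given the actions of a trial, its two retained reward vectors are independent and have the same Gaussian law. Thus $\bar x$ is centered with covariance $\Sigma$. Different trials are independent, and $\mathbb E\chi_t^2=1$.

*A coordinate of $f_j$.* Given $a_t$, functions in the factors $f_1,\dots,f_k$, evaluated at their respective lags, are independent and centered. Hence $\mathbb E[b_t\chi_t]$ is the desired coordinate. Given the actions, $\sum_tx_t\chi_t$ has variance at most $\kappa\sum_t\chi_t^2$, whose mean is $\kappa N$.

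It remains to bound the variance of $\sum_tb_t\chi_t$. Resample one action $a_s$. Each of the at most two terms $t\in\{s,s+j\}$ changes by at most $2\kappa$ in $L^2$. Any other term $t=s+i$ with $1\le i\le k$ changes by at most $2\|f_i^*\|_\infty$ in $L^2$, and the remaining terms do not change. The total change is at most $6\kappa$. Only $N+k\le2N$ actions are involved, so the Efron–Stein inequality bounds this variance by $36\kappa^2N$.

*A coordinate of $c_j$.* The estimate is unbiased because $\mathbb E[\bar x_t\bar x_{t-j}\mid\text{actions}]=\Sigma_{t,t-j}$. The sum is a quadratic form $\bar x^\top M\bar x$ with $M$ symmetric and $\|M\|_F^2\le\sum_t\chi_t^2$. Its conditional variance is

$$2\|\Sigma^{1/2}M\Sigma^{1/2}\|_F^2\le2\kappa^2\sum_t\chi_t^2.$$

Each term of the conditional mean has second moment at most $\kappa^2$ and shares an action with at most two other terms. That mean therefore has variance at most $3\kappa^2N$.

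Every estimate thus has variance at most $37\kappa^2/N$. By Chebyshev's inequality, its error exceeds $13\kappa/\sqrt N$ with probability at most $1/4$. By Hoeffding's inequality, the median of $\ell\ge8\log(DT)$ trials fails with probability at most $e^{-\ell/8}\le1/(DT)$. A union bound over the coordinates finishes the proof. ∎

### Proof of Lemma 6

Let $\Delta=\theta^*-\theta_0$. By (2) and (5), $\|\Delta\|_*^2\lesssim D^2/N$. Given the retained past,

$$y_t=d_t+\sigma_t(\theta^*)\epsilon_t,\qquad d_t=\mu_t(\theta^*)-\mu_t(\theta_0),$$

with $\epsilon_t$ standard normal. The function $d\mapsto\sqrt{\pi/2}\,\mathbb E|d+\sigma\epsilon|$ is even, equals $\sigma$ at zero, and has second derivative in $[0,1/\sigma]$. It therefore differs from $\sigma$ by at most $d^2/(2\sigma)$. Together with Lemma 3, this gives

$$y_t=\langle\phi_t,\Delta\rangle+r_t+\eta_t,\qquad y_t'=\langle\psi_t,\Delta\rangle+r_t'+\eta_t',$$

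where $\eta_t,\eta_t'$ are conditionally centered and

$$|r_t|+|r_t'|\lesssim\omega_t^2k\|\Delta\|_*^2. \tag{10}$$

Both noises are $\sqrt{2\kappa}$-Lipschitz functions of $\epsilon_t$. They are thus conditionally subgaussian with variance proxy $2\kappa$.

We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable vectors $\phi_t$ and conditionally subgaussian noise with variance proxy $s^2$, it states that, with probability at least $1-\delta$, at all times

$$\Big\|\sum_t\phi_t\eta_t\Big\|_{U^{-1}}^2\le s^2\Big(\log\det(U/N)+2\log\frac1\delta\Big),\qquad U=NI+\sum_t\phi_t\phi_t^\top.$$

Apply this with $\delta=1/T$ to $(\phi_t,\eta_t)$ and to $(\psi_t,\eta_t')$. In both cases $U\preceq V$.

With probability at least $1-1/T$, all episode innovations have absolute value at most $2\sqrt{\log(2T)}$. On this event $\omega_t\lesssim1$, and Lemma 3 and (2) give $\|\phi_t\|,\|\psi_t\|\lesssim\sqrt{kD}$. Both log-determinants are then $\lesssim D$.

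Finally,

$$V(\widehat\theta-\theta^*)=-N\Delta+\sum_t(\phi_t\eta_t+\psi_t\eta_t')+\sum_t(\phi_tr_t+\psi_tr_t').$$

In the $V^{-1}$ norm, the first term is at most $\sqrt N\|\Delta\|\lesssim\sqrt D$. The second is $\lesssim\sqrt D$ by the preceding bounds. Since $V$ dominates the Gram matrix of the features, the third is at most

$$\Big(\sum_t(r_t^2+r_t'^2)\Big)^{1/2}\lesssim\frac{\sqrt T\,kD^2}{N}\le\sqrt D.$$

None of these estimates depends on $\beta$. ∎

### Proof of Lemma 7

Consider rounds $t_0+1,\dots,t_0+h$. Let $b',\Sigma',L'$ be computed under $\theta^*$ from the actions of these rounds alone, as if they formed a new run. We keep the original time indices. Then $\Sigma'$ is a principal submatrix of $\Sigma$.

Given the past and the internal randomness of the policy, these actions follow a rule of the form in Theorem 2, driven by the true innovations $\epsilon_{t_0+1},\epsilon_{t_0+2},\dots$. Hence

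$$\mathbb E\sum_{t=t_0+1}^{t_0+h}\Big(b_t'+\sum_{s=t_0+1}^tL'_{ts}\epsilon_s\Big)\le J_h^*(\theta^*).$$

The actual reward differs from the sum inside this expectation in three ways.

First, $b_t$ and $b_t'$ differ only in the first $k$ rounds. This contributes at most $2\kappa k$.

Second, at most $k$ innovations from before the interval affect it. Each corresponding column of $L$ has $\ell_1$ norm $\lesssim\sqrt k$, so their expected contribution is $\lesssim k^{3/2}$.

Third, column $t=t_0+s$ of $L$ differs from that of $L'$. Let $w,w'$ be the associated vectors in (7). Their expansions (9) agree for all $i$ with $ik<s$, because those terms never reach a round outside the interval. Thus $\|w-w'\|\le4\kappa q^{s/k}$. Both vectors have norm at most $\kappa$, and $w_t,w_t'\ge1/\kappa$. It follows that

$$\|\sigma_t\Sigma w-\sigma_t'\Sigma w'\|\lesssim q^{s/k}.$$

On the rows of the interval, these two vectors are the columns being compared. Both are supported there on $t,\dots,t+k$, so their sums differ by $\lesssim\sqrt k\,q^{s/k}$. This bound holds for every action sequence. Since $\mathbb E|\epsilon_t|\le1$ and $\sum_{s\ge1}q^{s/k}\le2\kappa^2k$, the total contribution is $\lesssim k^{3/2}$. ∎

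### Proof of Lemma 8

Let $Q_t$ be the functions of Theorem 2 for $\widetilde\theta$. By Lemma 3, $Q_h$ is Lipschitz in each innovation with a constant $\lesssim\sqrt k$, uniformly in the actions. Expectations and maxima preserve this property, so it holds for every $Q_t$.

Run $\widetilde\pi$ in the environment $\theta^*$. Evaluate $Q_t$ at the realized actions and at $\widetilde\epsilon_s=\epsilon_s(\widetilde\theta)$. Then $Q_0=J_h^*(\widetilde\theta)$, and $Q_h$ is the realized total reward.

The true innovation $\epsilon_t=\epsilon_t(\theta^*)$ is conditionally standard normal, and $a_t$ is a maximizer in the recursion. Therefore

$$Q_{t-1}=\mathbb E\big[Q_t(a_{1:t},\widetilde\epsilon_{1:t-1},\epsilon_t)\mid\text{past}\big].$$

It follows that $\mathbb E[Q_{t-1}-Q_t]\lesssim\sqrt k\,\mathbb E|\widetilde\epsilon_t-\epsilon_t|$. Moreover,

$$\widetilde\epsilon_t-\epsilon_t=\frac{\mu_t(\theta^*)-\mu_t(\widetilde\theta)+(\sigma_t(\theta^*)-\sigma_t(\widetilde\theta))\epsilon_t}{\sigma_t(\widetilde\theta)}.$$

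Its conditional expected absolute value is at most $\sqrt{2\kappa}\,\rho_t$. Summing over $t$ proves the lemma. ∎

### Proof of Theorem 9

We show that the regret is $\lesssim kD^{3/2}\sqrt T$. Let $c_1$ be a sufficiently large absolute constant, chosen after $c_0$. If $T<\Lambda^{c_1}D^3$, or if the pilot phase exhausts the horizon, the claim follows from (8). Assume that neither happens.

*Reduction to episodes.* There are $M\le\sqrt T$ complete episodes. The other rounds form at most $M+2$ intervals, of total length $\lesssim N+k\sqrt T$. Apply (8) to these intervals, for both the learner and the competitor. Apply Lemma 7 to the competitor's reward during each episode. With $\pi_e$ the policy used in episode $e$,

$$R\le\widetilde{\mathcal O}(N+k^{3/2}\sqrt T)+\sum_{e=1}^M\mathbb E\big[J_h^*(\theta^*)-J_h(\pi_e,\theta^*)\big]. \tag{11}$$

*Optimism.* Let $V_e,\widehat\theta_e$ be the values at the start of episode $e$. Let $\mathcal G_e$ be the event that (5) holds and $\|\widehat\theta_e-\theta^*\|_{V_e}\le\beta$. This event is determined before the episode.

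Under (5), $\|\theta_0-\theta^*\|_*^2\lesssim D^2/N$. On $\mathcal G_e$, every candidate $\theta$ satisfies

$$\|\theta-\theta^*\|_{V_e}\le(\sqrt D+1)\beta\lesssim D,\qquad\|\theta-\theta^*\|_*^2\lesssim D^3/N, \tag{12}$$

where we used (2) and $V_e\succeq NI$. Since $D^3/N\le\Lambda^{-c_1/2}$, a large enough $c_1$ places $\theta_0$ in $\mathcal B$ under (5), and all candidates in $\mathcal B$ on $\mathcal G_e$.

Lemmas 5 and 6 now give $\mathbb P(\mathcal G_e^c)\le4/T$. By (8), applied conditionally to a fresh episode, the failure events contribute $\lesssim M(h+k)/T\le1$ to (11).

On $\mathcal G_e$, the vector $V_e^{1/2}(\theta^*-\widehat\theta_e)$ has $\ell_1$ norm at most $\sqrt D\beta$. Thus $\theta^*$ lies in the convex hull of the candidates. By Lemmas 4 and 8, the sum in (11) is

$$\lesssim1+\frac{T\sqrt kD^3}{N}+\sqrt k\ \mathbb E\sum_e\mathbf 1_{\mathcal G_e}\sum_{t\in e}\rho_t. \tag{13}$$

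*Summing the forecast errors.* Let $\omega$ be one plus the largest absolute episode innovation, so that $\mathbb E\omega^2\lesssim1$. On $\mathcal G_e$, expand the forecasts of $\widetilde\theta$ and of $\theta^*$ at $\theta_0$. Lemma 3 and (12) give

$$\rho_t\lesssim D\big(\|\phi_t\|_{V_e^{-1}}+\|\psi_t\|_{V_e^{-1}}\big)+\omega\sqrt k\,D^3/N.$$

Under (5), all features have norm $\lesssim\omega\sqrt{kD}$. Put $W_e=V_{e+1}-V_e$ and $\gamma=\max_e\|W_e\|/N$. Then $\gamma\lesssim\omega^2hkD/N\lesssim\omega^2$. The eigenvalues of $V_e^{-1/2}W_eV_e^{-1/2}$ lie in $[0,\gamma]$, and $y\le(1+\gamma)\log(1+y)$ on that interval. Therefore

$$\sum_e\operatorname{tr}(V_e^{-1}W_e)\le(1+\gamma)\log\det(V_{M+1}/N)\le(1+\gamma)D\log(1+T\gamma)\lesssim D\omega^4. \tag{14}$$

The left side is the sum of $\|\phi_t\|_{V_e^{-1}}^2+\|\psi_t\|_{V_e^{-1}}^2$ over the rounds of all complete episodes. By Cauchy–Schwarz, (13) is

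$$\lesssim\sqrt k\,D^{3/2}\sqrt T+kTD^3/N.$$

Substituting $N=\lceil kD^{3/2}\sqrt T\rceil$ into (11), and recalling $D=5kn^2$, proves the bound for $\theta^*$. By Lemma 1, returning to the model (1) adds at most $20$. ∎

### Proof of Theorem 10

Restrict $\Theta$ to models with independent arms. Write $\theta=(\theta^1,\dots,\theta^n)$, where $\theta^i\in\mathbb R^{k+2}$ lists the mean, the variance and the $k$ autocovariances of arm $i$. Use the standard Euclidean norm on each block.

After sorting the rounds by arm, $\Sigma(\theta)$ is block diagonal. Hence $\mu_t$ and $\sigma_t$ depend only on the block of the arm played, and

$$\|\theta\|_*\le2\sqrt{k+2}\,\max_i\|\theta^i\|. \tag{15}$$

Lemmas 3, 7 and 8 do not depend on the Euclidean structure and remain valid.

*The variant.* Set $N=\lceil k^2\sqrt{T/n}\rceil$ and $h=\lceil\sqrt{T/n}\rceil$. Run the pilot phase separately for each arm, with $\nu$ concentrated on that arm. There are $n(k+2)\le D$ coordinates in total. By the proof of Lemma 5, with probability at least $1-1/T$,

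$$\|\theta_0^i-\theta^{*i}\|\le r_0:=13\kappa\sqrt{(k+2)/N}\qquad\text{for all }i.$$

Keep a separate regression $(V^i,\widehat\theta^i)$ for each arm, and let $T_i$ count the rounds used in it. Replace step 4 by maximizing $J_h^*$ over the parameters that satisfy, for all $i$,

$$\|\theta^i-\theta_0^i\|\le r_0,\qquad\|\theta^i-\widehat\theta^i\|_{V^i}\le\beta_i:=\Lambda^{c_2}\big(\sqrt k+k^3\sqrt{T_i}/N\big).$$

Here $c_2$ is a sufficiently large absolute constant. If the set is empty or contains an inadmissible parameter, play arbitrarily.

*Confidence.* By (8), we may assume that $T\ge\Lambda^{c_3}n$ for a large absolute constant $c_3$, and that the pilot phases finish. Suppose they succeed. By (15), $\theta_0$ and all feasible parameters satisfy

$$\|\theta-\theta^*\|_*^2\lesssim k^2/N\le\sqrt{n/T},$$

so they lie in $\mathcal B$. The features have norm $\lesssim k\omega$, and the bound (10) becomes $\lesssim\omega^2k^3/N$.

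Apply the proof of Lemma 6 to each block, with $\delta=1/(nT)$. The regularization and noise terms are $\lesssim\sqrt k$, and the remainder term is $\lesssim k^3\sqrt{T_i}/N$. Thus, with overall probability at least $1-4/T$, $\theta^*$ is feasible in every episode. Whenever it is feasible, $J_h^*(\widetilde\theta)\ge J_h^*(\theta^*)$.

*Regret.* In such an episode, a round in which arm $i$ is played has

$$\rho_t\lesssim\beta_i\big(\|\phi_t\|_{(V^i)^{-1}}+\|\psi_t\|_{(V^i)^{-1}}\big)+\omega k^{5/2}/N.$$

Here $\gamma\lesssim\omega^2hk^2/N\lesssim\omega^2$, so (14) holds for each block with $k+2$ in place of $D$. The radii $\beta_i$ are nondecreasing. At their final values, $\sum_iT_i\le T$ gives

$$\sum_i\beta_i\sqrt{kT_i}\lesssim k\sqrt{nT}+k^{7/2}T/N.$$

Treat the failure events as in Theorem 9. Lemmas 7 and 8 then yield

$$R\lesssim nN+h+\frac{k^{3/2}T}{h}+k^{3/2}\sqrt{nT}+\frac{k^4T}{N}\lesssim k^2\sqrt{nT}.\qquad∎$$

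### Proof of Theorem 11

Let $\delta=1/(10\sqrt T)$, and take $m=0$, $G_j=0$ and $v=0$. For $s\in\{-1,1\}^k$, set $C_0=1$, $C_j=\delta s_j$ for $1\le j\le k$, and $C_j=0$ for $j>k$. Since $2k\delta\le0.15$, the spectral density lies in $[0.85,1.15]$. The process therefore exists and satisfies Assumption 1 with $\kappa=2$. The reward $x_t=a_tz_t$ reveals $z_t$.

*The optimal value.* For $t>k$, play the sign of $Y_t=\sum_{j\le k}s_jz_{t-j}$. We have $\operatorname{Cov}(z_t,Y_t)=k\delta$ and $\operatorname{Var}(Y_t)\le1.15k$. The expected reward in such a round is

$$\sqrt{\frac2\pi}\,\frac{k\delta}{\sqrt{\operatorname{Var}(Y_t)}}\ge0.7\,\delta\sqrt k.$$

A constant action has expected reward zero in the first $k\le T/2$ rounds. The optimal value is thus at least $0.035\sqrt{kT}$ for every $s$.

*The learner's value.* Let $P_s=\mathcal N(0,I+A_s)$ be the law of $z_{1:T}$. Let $\bar P$ be its average over uniform $s$, and let $P_0=\mathcal N(0,I)$. Gaussian integration gives

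$$\mathbb E_{P_0}\Big[\frac{dP_s}{dP_0}\frac{dP_{s'}}{dP_0}\Big]=\det(I-A_sA_{s'})^{-1/2}.$$

For $\|M\|\le1/2$, the logarithmic series gives $-\log\det(I-M)\le\operatorname{tr}M+\|M\|_F^2$. In our case,

$$\operatorname{tr}(A_sA_{s'})=2\delta^2\sum_{j\le k}(T-j)s_js_j',$$

$$\|A_sA_{s'}\|_F^2\le(2k\delta)^2\cdot2Tk\delta^2\le4kT^2\delta^4.$$

Average over independent $s,s'$ and use $\cosh y\le e^{y^2/2}$. This gives

$$\mathrm{KL}(\bar P\|P_0)\le\log\mathbb E_{P_0}\Big[\Big(\frac{d\bar P}{dP_0}\Big)^2\Big]\le\frac52kT^2\delta^4.$$

Under $P_0$, the total reward $\sum_ta_tz_t$ of any learner is $\mathcal N(0,T)$. By the Donsker–Varadhan inequality, its mean under $\bar P$ is at most

$$\sqrt{2T\,\mathrm{KL}(\bar P\|P_0)}\le0.023\sqrt{kT}.$$

The regret averaged over $s$ is therefore at least $0.012\sqrt{kT}$, and some $s$ attains at least this average. ∎
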